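\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{mathtools,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\rt}{\rho_{tg}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\im}{\operatorname{Im}}
\allowdisplaybreaks

\title{\LARGE\bf Sampled-data Finite-time Reachability for\\ Partially Uncontrolled, Underactuated Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how accurately a constrained nonlinear system can be steered to a target at a prescribed time, using $N$ measurements of its state, when some actuators are uncontrolled. We consider final times and targets in the interior of the set that could be reached if the uncontrolled input were measured. The accuracy is governed by the ratio $\rho$ of uncontrolled to controlled authority at the target. If the controlled input matrix has full row rank there and $0<\rho<1$, the optimal worst-case error has exact order $\rho^N$. For analytic dynamics whose controlled input matrix has any constant rank near the target, the error decays exponentially if and only if $\rho<1$. For $0<\rho<1$, we determine the exponent up to a factor that depends only on the number of controlled inputs and on the length of the Lie brackets needed to span the state space. The upper bounds use piecewise constant inputs on a fixed partition, and the lower bounds allow adaptive sampling. For a fighter-jet model we find $\rho\approx0.649$, and show that successively halved sampling intervals cannot guarantee arbitrary accuracy.
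\end{abstract}

\section{Introduction}
Bringing a nonlinear system to a given state at a given time is difficult when its inputs are bounded. It is harder still when the controller sees the state only at sampling instants, since errors that build up between samples must be removed later, with limited authority and less time.

Our subject is systems in which some actuators are no longer under control and may produce any input in their range. For linear systems, Bouvier and Ornik \cite{BO23} give reachability conditions based on the duality theory of H\'ajek \cite{Hajek}. Their controller measures the uncontrolled input and cancels it. A controller that only samples the state cannot do so.

Sampled information has a long history in differential games. The extremal shift method of Krasovskii and Subbotin \cite{KS} applies to general nonlinear dynamics, and its standard error estimate with $N$ samples is of order $N^{-1/2}$. When both players move as single integrators, geometrically shrinking observation intervals suffice for capture \cite{Jac,Mel}, and the number of observations is logarithmic in the capture radius \cite{ANP,Maity}. Variable sampling steps have also been used in sliding-mode control with known relative degree \cite{Levant}. Sampled prescribed-time control of scalar systems is analyzed in \cite{Haim}.

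The closest work is that of Padmanabhan and Ornik \cite{PO26}, which builds on \cite{PO25}. They halve the remaining horizon at every sample and design each input from a driftless approximation. Their main theorem states an error bound of order $2^{-N}$. It requires a controlled input matrix of full row rank, two smallness conditions on the dynamics, and a final time in a bounded window. They leave the removal of the rank assumption open.

We remove this assumption and obtain a criterion that is both necessary and sufficient. Suppose that the final time and target lie in the interior of the set reachable when the uncontrolled input is measured, and let $\rho$ be the ratio of uncontrolled to controlled authority at the target. For analytic systems whose controlled input matrix has constant rank near the target, we prove that the optimal error decays exponentially exactly when $\rho<1$. For $0<\rho<1$, it lies between constant multiples of $\rho^N$ and $\rho^{N/(2\kappa)}$, where $\kappa$ depends only on the number of controlled inputs and a bracket length. With full row rank and $0<\rho<1$, Lipschitz dynamics suffice and the exact order is $\rho^N$. The hypotheses of \cite{PO26} imply ours with $\rho<1/2$, and we need no upper limit on the final time. The main new tool is a sample-and-hold rule that keeps the iterated integrals of the net input bounded, up to any fixed order, against an opponent of equal strength.

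Section~\ref{sec:form} sets up the problem, and Section~\ref{sec:method} describes the controller. Section~\ref{sec:proof} proves the upper and lower bounds and compares them with \cite{PO26}. Section~\ref{sec:ex} treats a fighter jet and a chain of integrators.

\section{Problem Formulation}\label{sec:form}
Let $Q_j=[-1,1]^j$. We study the system
\begin{equation}\label{eq:sys}
\dot x=f(x)+g^c(x)u^c+g^{uc}(x)u^{uc},\quad x(0)=x_0\in\R^d,
\end{equation}
with a measurable controlled input $u^c(t)\in Q_m$ and a measurable uncontrolled input $u^{uc}(t)\in Q_p$. Throughout, $f$, $g^c$ and $g^{uc}$ are known and locally Lipschitz, and on each finite horizon all trajectories from $x_0$ stay in a compact set. Given a final time $t_f$, we let $V$ bound $\|\dot x\|_\infty$ on $[0,t_f]$.

A \emph{sampled controller} measures the state at instants $0=t_0<t_1<\cdots$ that reach $t_f$ or increase to it. At $t_{n-1}$, it uses the measurements collected so far to choose $t_n$ and the input on $[t_{n-1},t_n)$. It never measures $u^{uc}$. We call it \emph{sample-and-hold} if the instants are fixed in advance and the input is constant between them.

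\begin{problem}
Given $x_0$, $t_f$ and a target $x_{tg}$, find the rate of decay of
\[
E_N\coloneqq\inf\ \sup_{u^{uc}}\|x_{tg}-x(t_f)\|_\infty ,
\]
where the infimum is over sampled controllers that use at most $N$ intervals.
\end{problem}

Write $B=g^c(x_{tg})$ and $C=g^{uc}(x_{tg})$. The \emph{authority ratio} is
\[
\rho(x)\coloneqq\inf\{r\ge0: g^{uc}(x)Q_p\subseteq r\,g^c(x)Q_m\}\in[0,\infty],
\]
and $\rt\coloneqq\rho(x_{tg})$. On $\im B$ we use the norm $|y|_B=\min\{\|u\|_\infty:Bu=y\}$. If $\rt$ is finite, then $\rt=\max_{w\in Q_p}|Cw|_B$.

A \emph{nonanticipative strategy} is a map $u^{uc}\mapsto u^c$ whose output on each interval $[0,t]$ depends only on $u^{uc}$ on $[0,t]$. Let $\cR$ be the set of pairs $(t,y)\in(0,\infty)\times\R^d$ such that, for every $\varepsilon>0$, some nonanticipative strategy ensures $\|y-x(t)\|_\infty\le\varepsilon$ for all $u^{uc}$. Clearly $E_N\to0$ requires $(t_f,x_{tg})\in\cR$. The next assumption therefore excludes only boundary cases among the solvable ones.

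\begin{assumption}\label{as:int}
The pair $(t_f,x_{tg})$ is an interior point of $\cR$.
\end{assumption}

Cancelling $u^{uc}$, as in \cite{Hajek,BO23}, gives two ways to check this. First, if $\rho\le r<1$ everywhere, then $\cR$ contains all pairs $(t,x(t))$ reachable from $x_0$ by
\begin{equation}\label{eq:res}
\dot x=f(x)+(1-r)g^c(x)v,\qquad v\in Q_m .
\end{equation}
Second, Assumption~\ref{as:int} holds if a $C^1$ path $y$ from $x_0$ to $x_{tg}$ on $[0,t_f]$ satisfies
\begin{equation}\label{eq:path}
\|g^c(y)^{\top}\ell\|_1>\|g^{uc}(y)^{\top}\ell\|_1+|\ell^{\top}(\dot y-f(y))|
\end{equation}
at all times and for all $\ell\neq0$. Indeed, convex separation gives $\dot y-f(y)-g^{uc}(y)Q_p\subseteq g^c(y)Q_m$, so a strategy can follow $y$ exactly. By compactness, \eqref{eq:path} survives small changes of the endpoint and duration of the path.

In place of full row rank we use the strong accessibility rank condition. For analytic systems, we will show that it follows from Assumption~\ref{as:int}.

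\begin{assumption}\label{as:lie}
The maps $f$ and $g^c$ are smooth near $x_{tg}$. For some $k\geq1$, the columns $g^c_1,\dots,g^c_m$ and the Lie brackets of $f,g^c_1,\dots,g^c_m$ of lengths $2,\dots,k$ span $\R^d$ at $x_{tg}$.
\end{assumption}

\section{Method}\label{sec:method}
The controller has two phases. The \emph{approach phase} uses finitely many samples to enter a small open set $\Omega$ at time $t_f-s_0$. The \emph{terminal phase} samples at the instants $t_f-s_n$, where $s_n$ decreases to zero. We describe two terminal laws, for a fixed $r\in(0,1)$.

\emph{Full row rank.} Suppose that $B$ has rank $d$ and $\rt\le r$. Put $\nu=(1-r)/2$, and define $\Delta_n=s_{n-1}-s_n$ by
\begin{equation}\label{eq:Delta}
\Delta_{n+1}=\big(r+\nu(r+\nu)^{n-1}\big)\Delta_n,\qquad \sum_{n\ge1}\Delta_n=s_0 .
\end{equation}
Let $\bar x$ solve $\dot{\bar x}=f(\bar x)$ with $\bar x(t_f)=x_{tg}$, and let $y_n=(x-\bar x)(t_f-s_n)$. On the $n$th interval, apply a solution of least $\infty$-norm of
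\begin{equation}\label{eq:law1}
Bu^c_n=-y_{n-1}/\Delta_n .
\end{equation}
The set $\Omega$ is given by $|y_0|_B<\Delta_1$. This is the deadbeat law of \cite{PO26}, with the drift and input matrix taken at the target and with a different partition.

\emph{Arbitrary rank.} Here we plan in a free nilpotent group, an idea that Lafferriere and Sussmann \cite{LS} used for systems without disturbances. We first recall the notation; see \cite[Ch.~7]{FV}.

Let $\mathcal A$ be the algebra of real noncommutative polynomials in $e_0,\dots,e_m$, with words longer than $k$ set to zero. Let $|\cdot|$ be the sum of the absolute values of the coefficients, which is a submultiplicative norm. Let $\mathfrak g$ be the Lie algebra generated by the letters, and let $\mathfrak h$ be its ideal generated by $e_1,\dots,e_m$. Then $G=\exp\mathfrak g$ is a closed group, and $H=\exp\mathfrak h$ is the subgroup on which the coefficient of $e_0$ vanishes. The dilation $\delta_\lambda$ is the automorphism $e_i\mapsto\lambda e_i$. For $v\in\R^m$, write $\langle v\rangle=\sum_{i=1}^m v_ie_i$.

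The \emph{signature} $S(z)\in G$ of an integrable input $z(t)=\sum_{i=0}^m z_i(t)e_i$ is the final value of the solution of $\dot S=Sz$, $S(0)=1$. Concatenating inputs multiplies their signatures. Also $S(\lambda z)=\delta_\lambda S(z)$, and $|S(z)^{\pm1}|\le\exp\|z\|_{L^1}$. We use three standard facts.

(F1) For each compact subset of $G$ there is an integer $I$ such that every element of the subset is a product of $I$ factors $\exp(be_i)$ with $|b|\le1$. The same holds in the group generated by any subset of the letters. This follows from Chow's theorem and Baire's theorem.

(F2) Let $X_0,\dots,X_m$ be smooth vector fields near $x_{tg}$. Define a linear map $\Pi:\mathcal A\to\R^d$ by $\Pi(1)=x_{tg}$ and
\[
\Pi(e_{i_1}\cdots e_{i_j})=(X_{i_1}\cdots X_{i_j}\mathrm{id})(x_{tg}).
\]
The solution of $\dot x=\sum_i z_iX_i(x)$ from $x_{tg}$ ends at $\Pi(S(z))+O(\|z\|_{L^1}^{k+1})$ as $\|z\|_{L^1}\to0$. This is the Chen--Fliess expansion. The map $\Pi$ sends a bracket of letters to the corresponding bracket of vector fields at $x_{tg}$.

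(F3) Suppose that $\|z\|_{L^1}\le R$, and that the solution of $\dot\Gamma=\Gamma z'$, $\Gamma(0)=1$, satisfies $|\Gamma(t)-1|\le\eta\le1$ at all times. Then
\[
|S(z+z')-S(z)|\le K_{R,k}\,\eta ,
\]
whatever the size of $z'$. To see this, note that $S(z+z')$ is the final value of $Z\Gamma$, where $\dot Z=Z\,\Gamma z\Gamma^{-1}$ and $Z(0)=1$. Since $|\Gamma^{-1}-1|\le k\eta$, Gr\"onwall's inequality gives the claim.

Now suppose that Assumption~\ref{as:lie} holds and that $\rho\le r$ near $x_{tg}$. Put $\mu=1-r$, $X_0=f$ and $X_i=\mu g^c_i$. Near the target, measurable selection gives $g^{uc}(x)u^{uc}=r\,g^c(x)\omega$ with $\omega(t)\in Q_m$. We split the controlled input as
\begin{equation}\label{eq:split}
u^c=\mu v+ra,\qquad v,a\in Q_m ,
\end{equation}
so that $u^c\in Q_m$ and
\begin{equation}\label{eq:matched}
\dot x=X_0(x)+\sum_{i=1}^m\Big(v_i+\frac r\mu(a_i+\omega_i)\Big)X_i(x).
\end{equation}
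The component $v$ steers the state, while $a$ opposes $\omega$.

For $v=(v^1,\dots,v^J)\in Q_m^J$, let
\[
\Sigma(v)=\prod_{j=1}^J\exp\big((e_0+\langle v^j\rangle)/J\big).
\]
Lemma~\ref{lem:stair} below provides $J$, a reference value $\bar\Sigma=\Sigma(\bar v)$ and a radius $\beta$. Set $\lambda=r^{1/k}/2$. Let $M$ be the least multiple of $J$ with $M\ge K_1/\mu$, where $K_1=K_1(k,m)$ is fixed in \eqref{eq:K1}. We divide $[t_f-s_0,t_f)$ into blocks of lengths $\tau_j=(1-\lambda)\lambda^js_0$, $j\ge0$, and each block into $M$ equal sampling intervals.

The product $P=\bar\Sigma\,(\delta_\lambda\bar\Sigma)(\delta_{\lambda^2}\bar\Sigma)\cdots$ converges in $G$, because it is the signature of an integrable input. It satisfies
\begin{equation}\label{eq:P}
P^{-1}\bar\Sigma=\delta_\lambda(P^{-1}).
\end{equation}
Define
\[
\Omega_\tau=\big\{\Pi\big(\delta_\tau(P^{-1}h)\big):h\in H,\ |h-1|\le\beta\big\},
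\]
and let $\Omega$ be the interior of $\Omega_{\tau_0}$. On a block of length $\tau$ that starts in $\Omega_\tau$, the controller acts as follows.
\begin{enumerate}
\item It picks an $h$ representing the measured state, and then $v\in Q_m^J$ with $h\Sigma(v)=\bar\Sigma$. It uses $v^j$ on the $j$th of $J$ equal parts of the block.
\item After each sampling interval, it picks a measurable $\hat\omega$ on that interval, with values in $Q_m$, for which \eqref{eq:matched} joins the two measured states. One exists, since the true $\omega$ qualifies.
\item It chooses $a$ by applying the rule of Lemma~\ref{lem:conf} to $\hat\omega$. The rule is restarted in each block, with $\tau/M$ as the unit of time.
\end{enumerate}
Replacing a disturbance by one that explains the observations is familiar from dynamic input reconstruction \cite{OK}.

\section{Proof of Convergence}\label{sec:proof}
We begin with three lemmas. The first handles the approach phase. It is the control-with-a-guide argument of \cite{KS}, included for completeness.

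\begin{lemma}\label{lem:guide}
Let $(T,y)\in\cR$ and $\varepsilon>0$. Some sample-and-hold controller on a finite partition of $[0,T]$ ensures $\|y-x(T)\|_\infty\le\varepsilon$ for all $u^{uc}$.
\end{lemma}
\begin{proof}
Take a strategy with accuracy $\varepsilon/2$ and a uniform partition of step $\Delta$. The controller simulates a copy $\tilde x$ of \eqref{eq:sys}, driven by an input $\tilde w$ and the response of the strategy to $\tilde w$. At $t_n$, let $\xi=x(t_n)-\tilde x(t_n)$. On the next interval, let $u^c$ minimize $\xi^{\top}g^c(x(t_n))u$ over $Q_m$, and let $\tilde w$ maximize $\xi^{\top}g^{uc}(x(t_n))w$ over $Q_p$. These choices and the Lipschitz bounds give
\[
\tfrac{d}{dt}\|x-\tilde x\|_2^2\le K\big(\|x-\tilde x\|_2^2+\Delta\big),
\]
with $K$ independent of $\Delta$ and of the inputs. Thus $\|x(T)-\tilde x(T)\|_2=O(\sqrt\Delta)$, and it suffices to take $\Delta$ small.
\end{proof}

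The second lemma is the key step. The two inputs in it have the same range, so $\omega$ can cancel any motion that $a$ attempts. It cannot, however, reverse that motion.

\begin{lemma}\label{lem:conf}
There are a constant $K_0=K_0(k,m)\geq1$ and a rule with the following property. At each integer $j\ge0$, the rule uses $\omega$ on $[0,j]$ to select a constant $a\in\{-1,1\}^m$ for $[j,j+1)$. For every measurable $\omega:[0,\infty)\to Q_m$, the solution of
\[
\dot\Gamma=\Gamma\langle a+\omega\rangle,\qquad \Gamma(0)=1,
\]
satisfies $|\Gamma(t)|\le K_0$ for all $t\ge0$.
\end{lemma}
\begin{proof}
We use induction on the number of channels. With no channels, $\Gamma\equiv1$. Suppose that a rule with constant $K'$ exists for $m-1$ channels. Let $L\ge\max\{K',2\}$ be a scale to be chosen. The implied constants below do not depend on $L$ or $\omega$.

For a channel $i$ and a number $b\in[-1,1]$, define a \emph{move} as follows. Hold $a_i=1$ if $b\ge0$, and $a_i=-1$ otherwise. On the other channels, run the rule for $m-1$ channels, started afresh. Let
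\[
y(t)=L^{-1}\int(a_i+\omega_i),
\]
with the integral taken from the start of the move. Stop at the first later integer time at which $|y|\ge|b|$. A move need not stop.

Since $|\omega_i|\le1$, the function $y$ is monotone in the direction of $a_i$, and it changes by at most $2/L$ per unit time. Its total variation during the move is therefore at most $2$. If the move stops, then $|y-b|\le2/L$ at that time.

Apply (F3) with $z=\dot y\,e_i$ and $z'=L^{-1}\sum_{l\ne i}(a_l+\omega_l)e_l$. By the induction hypothesis, the running signature of $z'$ stays within $K'/L$ of $1$. Hence the signature of the move up to any time $t$, dilated by $\delta_{1/L}$, equals
\begin{equation}\label{eq:move}
\exp(y(t)e_i)+O(1/L).
\end{equation}
If the move stops, this becomes $\exp(be_i)+O(1/L)$.

Let $\mathcal B$ be the compact set of elements $\gamma$ with $|\gamma-1|\le1$ in the group generated by $e_1,\dots,e_m$. By (F1), there is an $I$ such that every $\gamma\in\mathcal B$ has a factorization
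\[
\gamma^{-1}=\exp(b_1e_{i_1})\cdots\exp(b_Ie_{i_I}),\qquad |b_j|\le1 .
\]
A \emph{round} starts at an integer time at which $\gamma=\delta_{1/L}\Gamma\in\mathcal B$, and performs the moves $(i_1,b_1),\dots,(i_I,b_I)$ in order. During the round, $\delta_{1/L}\Gamma$ is $\gamma$ times at most $I$ factors of the form \eqref{eq:move}. It is thus uniformly bounded, even if some move never stops. If the round ends, then $\delta_{1/L}\Gamma=1+O(1/L)$.

Fix $L$ so large that this last element always lies in $\mathcal B$, so that a new round can start. The first round starts at time $0$, and every move lasts at least one unit of time. The rule is therefore defined for all times, and $|\Gamma|\le L^k|\delta_{1/L}\Gamma|$ is uniformly bounded.
\end{proof}

The third lemma shows that a fixed number of held inputs can correct any small error in $H$. Its proof is a maximal-rank argument of the kind used for discrete-time accessibility \cite{JS}.

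\begin{lemma}\label{lem:stair}
There are $J\geq1$, $\bar v\in Q_m^J$ and $\beta\in(0,1]$, depending only on $k$ and $m$, such that for each $h\in H$ with $|h-1|\le\beta$, some $v\in Q_m^J$ satisfies $h\Sigma(v)=\Sigma(\bar v)$.
\end{lemma}
\begin{proof}
For a finite sequence $v$ of vectors in $\R^m$, put $F(v)=\prod_j\exp(e_0+\langle v^j\rangle)$ and $W(v)=F(v)^{-1}\im DF(v)\subseteq\mathfrak h$. For a concatenation,
\begin{equation}\label{eq:W}
W(vv')=F(v')^{-1}W(v)F(v')+W(v').
\end{equation}
Choose $v'$ so that $W(v')$ has the largest dimension among sequences of all lengths. By \eqref{eq:W}, every $W(v)$ lies in $W_*=F(v')W(v')F(v')^{-1}$. Comparing dimensions gives $W(v')=W_*$.

Appending one vector $u$ to $v'$ and using \eqref{eq:W} shows that $W_*$ is invariant under $\exp(-\ad(e_0+\langle u\rangle))$. This operator is unipotent, so $W_*$ is also invariant under its logarithm. Since $u$ is arbitrary, $W_*$ is an ideal of $\mathfrak g$. The sequence consisting of one zero vector shows that
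\[
\frac{1-\exp(-\ad e_0)}{\ad e_0}\,e_i\in W_*,\qquad 1\le i\le m .
\]
The operator in this formula is an invertible polynomial in $\ad e_0$, so it maps $W_*$ onto itself. Thus $e_i\in W_*$, and $W_*=\mathfrak h$.

Let $J$ be the length of $v'$. Since $F$ is polynomial, $DF$ has rank $\dim\mathfrak h$ on a dense set, and hence at an interior point $\bar v$ of $Q_m^J$. At this point $\Sigma=\delta_{1/J}F$ is a submersion into the coset $H\Sigma(\bar v)$. Its image therefore contains a neighborhood of $\Sigma(\bar v)$ in that coset.
\end{proof}

We can now prove the main theorem.

\begin{theorem}[Boundedness]\label{thm:main}
Let Assumption~\ref{as:int} hold and let $0<r<1$. Suppose that one of the following holds.
\begin{itemize}
\item[(a)] The matrix $B$ has full row rank and $\rt\le r$. In this case let $\theta=r$.
\item[(b)] Assumption~\ref{as:lie} holds and $\rho(x)\le r$ near $x_{tg}$. In this case let $\theta=r^{1/\kappa}$, where $\kappa$ is a constant depending only on $k$ and $m$.
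\end{itemize}
Then there are a sample-and-hold controller with values in $Q_m$ and a constant $K$ such that, for every $u^{uc}$ and all $n$,
\begin{equation}\label{eq:main}
\|x_{tg}-x(t_n)\|_\infty\le K\theta^n,\qquad x(t_f)=x_{tg}.
\end{equation}
If its $N$th input is held until $t_f$, the terminal error is at most $K\theta^N$. In particular, $E_N\le K\theta^N$.
\end{theorem}
\begin{proof}
Parts 1 and 2 prove the following claim in cases (a) and (b), for all small $s_0$. The set $\Omega$ is nonempty and lies within $O(s_0)$ of $x_{tg}$, the terminal law is admissible and takes every point of $\Omega$ to $x_{tg}$, and $s_n=O(\theta^n)$. Part 3 adds the approach phase.

\noindent\emph{\underline{Part 1: Full row rank.}} The set $\Omega$ is an open ball of radius $\Delta_1\le s_0$ about $\bar x(t_f-s_0)$. From \eqref{eq:Delta}, $\Delta_{n+1}\le(r+\nu)\Delta_n$, so $s_n\le(r+\nu)^ns_0$.

We show by induction that $|y_{n-1}|_B\le\Delta_n$. This holds for $n=1$. If it holds for $n$, then \eqref{eq:law1} gives $u^c_n\in Q_m$. On the $n$th interval, both $x$ and $\bar x$ stay within $O(s_{n-1})$ of $x_{tg}$, so
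\[
\dot x-\dot{\bar x}=Bu_n^c+Cu^{uc}+O(s_{n-1}).
\]
Integrating, we obtain $|y_n|_B\le(r+Ls_{n-1})\Delta_n$, where $L$ does not depend on $n$ or $s_0$. If $Ls_0\le\nu$, the right-hand side is at most $\Delta_{n+1}$. This completes the induction, and gives $x(t_f)=x_{tg}$. Finally,
\[
\Delta_n\le\Delta_1r^{n-1}\prod_{j\ge0}\Big(1+\frac{\nu}{r}(r+\nu)^j\Big).
\]
The product converges, so $s_n=O(r^n)$.

\noindent\emph{\underline{Part 2: Arbitrary rank.}} The constants $K_0$, $K_1$ and $K_2$ depend only on $k$ and $m$. Constants implied by $O(\cdot)$ may depend on the system and on $r$, but not on $\tau$, the state or the inputs.

By Assumption~\ref{as:lie} and (F2), $\Pi(\mathfrak h)=\R^d$. The derivative of $(\gamma,h'')\mapsto\Pi(\gamma h'')$ with respect to $h''\in H$ is thus onto at $(1,1)$. By the implicit function theorem, for $\gamma\in G$ near $1$ and $y$ near $x_{tg}$ there is $h''\in H$ with
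\begin{equation}\label{eq:lift}
\Pi(\gamma h'')=y,\qquad |h''-1|=O(\|y-\Pi(\gamma)\|_\infty).
\end{equation}
Taking $\gamma=\delta_\tau(P^{-1})$ shows that $\Omega_\tau$ has nonempty interior for small $\tau$. By its definition, $\Omega_\tau$ lies within $O(\tau)$ of $x_{tg}$.

We claim that a block of small length $\tau$ takes $\Omega_\tau$ into $\Omega_{\lambda\tau}$. Let the block start at $x=\Pi(\delta_\tau(P^{-1}h))$ and end at $x^+$. The solutions of \eqref{eq:matched} for $\omega$ and for $\hat\omega$ agree at all sampling instants, so we may work with $\hat\omega$. After rescaling the block to $[0,1]$, the input to $X_0,\dots,X_m$ is $\tau(z+z')$, where
\[
z=e_0+\langle v\rangle,\qquad z'=\frac r\mu\langle a+\hat\omega\rangle .
\]

The running signature of $z'$ is $\delta_{r/(\mu M)}\Gamma(Mt)$, with $\Gamma$ as in Lemma~\ref{lem:conf}. If $K_1\ge K_0$, it stays within $K_0r/K_1\le1$ of $1$. Moreover $S(z)=\Sigma(v)$ and $\|z\|_{L^1}\le m+1$. By (F3), the element $h'=\Sigma(v)^{-1}S(z+z')$ satisfies
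\[
|h'-1|\le K_2\,r/K_1
\]
for some $K_2=K_2(k,m)$. It belongs to $H$, since $z'$ has no $e_0$ component. We now fix
\begin{equation}\label{eq:K1}
K_1=\max\{K_0,\,2^{k+1}K_2/\beta\}.
\end{equation}
Since $\lambda^k=2^{-k}r$, the element $h^+=\delta_{1/\lambda}h'$ satisfies $|h^+-1|\le\beta/2$. From $h\Sigma(v)=\bar\Sigma$ and \eqref{eq:P},
\begin{equation}\label{eq:renorm}
P^{-1}h\,S(z+z')=P^{-1}\bar\Sigma h'=\delta_\lambda(P^{-1}h^+).
\end{equation}

We next transfer this identity to the state space. By (F1), $P^{-1}h=S(z^0)$ for an input $z^0$ whose $L^1$ norm is bounded independently of $h$. By (F2), the input $\tau z^0$ takes $x_{tg}$ to $x+O(\tau^{k+1})$. By Gr\"onwall's inequality, $\tau z^0$ followed by $\tau(z+z')$ takes $x_{tg}$ to $x^++O(\tau^{k+1})$. Applying (F2) to this concatenation and using \eqref{eq:renorm}, we get
\[
x^+=\Pi(\gamma)+O(\tau^{k+1}),\qquad \gamma=\delta_{\lambda\tau}(P^{-1}h^+).
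\]
By \eqref{eq:lift}, $x^+=\Pi(\gamma h'')$ with $|h''-1|=O(\tau^{k+1})$. Hence
\[
x^+=\Pi\big(\delta_{\lambda\tau}(P^{-1}\tilde h)\big),\qquad \tilde h=h^+\,\delta_{1/(\lambda\tau)}h''.
\]
Words have length at most $k$, so $|\delta_{1/(\lambda\tau)}h''-1|=O(\tau)$. Thus $|\tilde h-1|\le\beta/2+O(\tau)\le\beta$ for small $\tau$, which proves the claim.

By induction, block $j$ starts in $\Omega_{\tau_j}$ for every $j$. The state therefore stays within $O(s_0)$ of the target, where \eqref{eq:matched} is valid, and $x(t_f)=x_{tg}$. The input is admissible by \eqref{eq:split}. It is constant on each sampling interval because $J$ divides $M$.

It remains to count the samples. We have $s_n\le s_0\lambda^{\lfloor n/M\rfloor}$ and $M\le(K_1+J)/\mu$. Also $\log(1/\lambda)\ge(1+\log(1/r))/(2k)$, and $\mu(1+\log(1/r))\ge\log(1/r)$ because $1-r\ge r\log(1/r)$. Therefore
\[
\frac{\log(1/\lambda)}{M}\ge\frac{\log(1/r)}{\kappa},\qquad \kappa\coloneqq2k(K_1+J),
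\]
and $s_n=O(r^{n/\kappa})$.

\noindent\emph{\underline{Part 3: The full horizon.}} By Assumption~\ref{as:int}, we can fix $s_0$ so small that $\{t_f-s_0\}\times\Omega\subseteq\cR$. Choose a closed ball in $\Omega$. Lemma~\ref{lem:guide} brings the state into this ball at time $t_f-s_0$ with finitely many samples, after which we apply the terminal law. The combined partition satisfies $t_f-t_n=O(\theta^n)$, and $x(t_f)=x_{tg}$. Hence $\|x_{tg}-x(t_n)\|_\infty\le V(t_f-t_n)$, which gives \eqref{eq:main}. If the input is held from $t_{N-1}$ onward, the terminal error is at most $2V(t_f-t_{N-1})=O(\theta^N)$.
\end{proof}

We turn to lower bounds, which need neither Assumption~\ref{as:int} nor Assumption~\ref{as:lie}. They come from two uncontrolled inputs that cannot be told apart before the next sample.

\begin{lemma}\label{lem:two}
For each finite $q\in(0,\rt]$ there is $L>0$ with the following property. Suppose that a sampled controller guarantees a terminal error of at most $\varepsilon$. Let $t_n$ be its instants when $u^{uc}\equiv0$, and let $s_n=t_f-t_n$. Then
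\begin{equation}\label{eq:two}
qs\le s_n+L(\varepsilon+s^2)\quad\text{for all }s\in[s_n,s_{n-1}].
\end{equation}
\end{lemma}
\begin{proof}
There are $\ell\in\R^d$ and $w\in Q_p$ with $\|B^{\top}\ell\|_1\le1$ and $\ell^{\top}Cw\ge q$. If $\rt<\infty$, this follows from the Hahn--Banach theorem for $|\cdot|_B$. Otherwise, take a suitable $\ell$ orthogonal to $\im B$.

Let $x^\pm$ be the closed-loop trajectories for $u^{uc}=0$ before $t_f-s$ and $u^{uc}=\pm w$ afterward. Their controlled inputs agree until $t_n$. Both trajectories end within $\varepsilon$ of $x_{tg}$, so both stay within $\varepsilon+Vs$ of it on $[t_f-s,t_f]$. Freezing the coefficients of \eqref{eq:sys} at $x_{tg}$, we obtain
\begin{align*}
2\|\ell\|_1\varepsilon&\ge\ell^{\top}\big(x^+(t_f)-x^-(t_f)\big)\\
&\ge2qs-2s_n-O\big(s(\varepsilon+s)\big).
\end{align*}
Since $s\le t_f$, this gives \eqref{eq:two}.
\end{proof}

\begin{theorem}[Lower bounds]\label{thm:low}
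If $\rt>1$, then $(t_f,x_{tg})\notin\cR$. If $0<\rt\le1$, there is $K>0$ such that, for all $N\ge1$,
\[
E_N\ge\begin{cases}K^{-1}\rt^N,&\rt<1,\\ K^{-1}N^{-2},&\rt=1.\end{cases}
\]
\end{theorem}
\begin{proof}
If $\rt>1$, take $q>1$ in Lemma~\ref{lem:two}. Then $(q-1)s\le L(\varepsilon+s^2)$ for every $s\in(0,t_f]$. Fixing a small $s$ bounds $\varepsilon$ away from zero for all sampled controllers. By Lemma~\ref{lem:guide}, $(t_f,x_{tg})\notin\cR$.

Otherwise, take $q=\rt$ and $\phi(s)=qs-Ls^2$. Consider a controller with at most $N$ intervals, and set $s_n=0$ once $t_f$ is reached. Then
\[
s_n\ge\phi(s)-L\varepsilon\quad\text{for all }s\in[0,s_{n-1}].
\]
This is \eqref{eq:two} for $s\ge s_n$, and it follows from $q\le1$ for $s\le s_n$.

Define $\sigma_0=\min\{t_f,q/(2L)\}$, $\sigma_n=\phi(\sigma_{n-1})>0$ and $b_n=\max\{\sigma_n-s_n,0\}$. Taking $s=\sigma_{n-1}-b_{n-1}$ above gives $b_n\le qb_{n-1}+L\varepsilon$. Since $b_0=0$ and $b_N=\sigma_N$,
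\begin{equation}\label{eq:sigma}
\sigma_N\le L\varepsilon\,(1+q+\dots+q^{N-1}).
\end{equation}
If $q<1$, then $L\sigma_j/q\le q^j/2$, so $\sigma_N\ge\sigma_0q^N\prod_{j\ge0}(1-q^j/2)$, and this product is positive. If $q=1$, then $1/\sigma_n\le1/\sigma_{n-1}+2L$, so $\sigma_N\ge(1/\sigma_0+2LN)^{-1}$. In both cases \eqref{eq:sigma} gives the result.
\end{proof}

The two theorems combine as follows.

\begin{corollary}[Convergence]\label{cor:conv}
Let Assumption~\ref{as:int} hold.
\begin{itemize}
\item[(i)] If $B$ has full row rank and $0<\rt<1$, then $E_N=\Theta(\rt^N)$.
\item[(ii)] Suppose that $f$ and $g^c$ are real analytic on $\R^d$, and that $g^c$ has constant rank near $x_{tg}$. Then Assumption~\ref{as:lie} holds for some $k$, and $E_N$ decays exponentially if and only if $\rt<1$. If $0<\rt<1$, then for some $K$,
\[
K^{-1}\rt^{N}\le E_N\le K\rt^{N/(2\kappa(k,m))}.
\]
\end{itemize}
\end{corollary}
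\begin{proof}
For (i), use Theorem~\ref{thm:main}(a) with $r=\rt$, and Theorem~\ref{thm:low}.

For (ii), set $u^{uc}=0$. The reachable set at each time is then compact, by Filippov's theorem \cite[Ch.~10]{AS}. Every point of $\cR$ therefore lies on a trajectory from $(0,x_0)$. It follows that $\cR$ is contained in one orbit of the analytic vector fields $\partial_t+f,g^c_1,\dots,g^c_m$ on $\R^{1+d}$. This orbit contains a neighborhood of $(t_f,x_{tg})$, so it has dimension $d+1$. For analytic vector fields, the tangent space of an orbit is the value of the Lie algebra they generate \cite[Ch.~5]{AS}. Among the generators and their brackets, only $\partial_t+f$ has a time component. The others must span $\R^d$ at $x_{tg}$, which is Assumption~\ref{as:lie}.

By Assumption~\ref{as:int} and Theorem~\ref{thm:low}, $\rho(y)\le1$ for all $y$ near $x_{tg}$. In particular, $\im g^{uc}(y)\subseteq\im g^c(y)$. Given $w\in Q_p$, choose $u$ with $Bu=Cw$ and $\|u\|_\infty\le\rt$. Then $g^c(y)$ maps
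\[
u+g^c(y)^\dagger\big(g^{uc}(y)w-g^c(y)u\big)
\]
to $g^{uc}(y)w$. The pseudoinverse is bounded near $x_{tg}$ because the rank is constant. Thus $\limsup_{y\to x_{tg}}\rho(y)\le\rt$.

If $\rt<1$, Theorem~\ref{thm:main}(b) now applies with any $r\in(\rt,1)$, and we take $r=\sqrt{\rt}$ when $\rt>0$. Theorem~\ref{thm:low} gives the lower bound, and excludes exponential decay when $\rt=1$.
\end{proof}

In case (ii) with $0<\rt<1$, the number of samples needed for accuracy $\varepsilon$ is therefore $\log(1/\varepsilon)/\log(1/\rt)$, up to a factor $2\kappa$ and an additive constant. This factor stays bounded as $\rt$ tends to $0$ or $1$.

To compare with \cite{PO26}, let $g_0^c=g^c(x_0)$ have full row rank, and let $g_0^{uc}=g^{uc}(x_0)$ and $R=\|x_{tg}-x_0\|_\infty$. Let $D_f$ and $D_g$ be Lipschitz constants, in the $\infty$-norm, of $f$ and $[g^c\ g^{uc}]$ on the segment from $x_0$ to $x_{tg}$. The constants used in \cite{PO26} are
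\[
c=\|f(x_0)\|_\infty+\|g_0^{uc}\|_\infty+(D_f+D_g)R
\]
and $c_1=4c\|g_0^{c\dagger}\|_\infty$.

\begin{corollary}[Explicit conditions]\label{cor:cmp}
If $c_1<4$ and $t_f>\|g_0^{c\dagger}\|_\infty R/(1-c_1/4)$, then Assumption~\ref{as:int} holds, $B$ has full row rank, and $\rt\le c_1/4$.
\end{corollary}
\begin{proof}
Put $b_0=1/\|g_0^{c\dagger}\|_\infty$, so that $c<b_0$ and $R/t_f<b_0-c$. Let $y$ be on the segment, let $\|\ell\|_1=1$, and put $b=\|(g^c(y)-g^c_0)^{\top}\ell\|_1\le c$. Then
\begin{align*}
\|g^c(y)^{\top}\ell\|_1&\ge b_0-b>0,\\
\|g^{uc}(y)^{\top}\ell\|_1+|\ell^{\top}f(y)|&\le c-b .
\end{align*}
The segment, traversed at constant speed, thus satisfies \eqref{eq:path}. At $y=x_{tg}$, the same inequalities give full row rank and $\|C^{\top}\ell\|_1\le(c/b_0)\|B^{\top}\ell\|_1$. Hence $\rt\le c/b_0=c_1/4$.
\end{proof}

The hypotheses of \cite[Theorem~1]{PO26} include $c_1<2$ and $t_f\ge2\|g_0^{c\dagger}\|_\infty R$, so they imply those of Corollary~\ref{cor:cmp} with $\rt<1/2$. Under them, Theorem~\ref{thm:main} gives a rate strictly better than $2^{-N}$. It needs neither the second smallness condition of \cite{PO26} nor the upper limit on $t_f$.

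We compare only hypotheses and orders, and use no estimate from \cite{PO26}, because the explicit bound there overlooks the offset term in the control law. For example, take $\dot x=u^c+0.1u^{uc}$, $x_0=x_{tg}$, $t_f=1$ and $D_f+D_g=1$. The hypotheses of that theorem hold, but $u^{uc}\equiv-1$ gives an error of $0.1$ at $t_1$, while the stated bound is about $0.065$.

\section{Illustrative Examples}\label{sec:ex}
We first take the ADMIRE fighter-jet model of \cite{PO26}, in which the canard is uncontrolled. Here $f(x)=Ax+f_w(x)$ and the input matrices are constant, with
\begin{align*}
A&=\begin{bmatrix}-0.9967&0&0.6176\\0&-0.5057&0\\-0.0939&0&-0.2127\end{bmatrix},\\
B&=\begin{bmatrix}-4.2423&4.2423&1.4871\\-1.2735&-1.2735&0.0024\\-0.2805&0.2805&-0.8823\end{bmatrix},\\
C&=[\,0,\ 1.6532,\ 0\,]^{\top},\\
f_w(x)&=\tfrac12[\,\sin x_1\cos^2x_1,\ -\sin2x_2,\ 1\,]^{\top}.
\end{align*}
The task is to go from $x_0=[5.13,\,2.76,\,-3.07]^{\top}$ to the origin at $t_f=20$. We have $B^{-1}C=-\rt[1,1,0]^{\top}$, with $\rt=1.6532/2.547\approx0.649$.

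To check Assumption~\ref{as:int}, let $\dot y=Ay+\zeta$ with $y(0)=x_0$, where the constant $\zeta$ is chosen so that $y(20)=0$. Diagonalizing $A$ gives $\|\zeta\|_\infty<0.01$. The entries of $f_w$ are bounded in absolute value by $0.193$, $0.5$ and $0.5$. The entries of $B^{-1}(\zeta-f_w(y))$ are then bounded by $0.32$, $0.32$ and $0.54$. Since $0.32+\rt<1$, condition \eqref{eq:path} holds, and Corollary~\ref{cor:conv} gives $E_N=\Theta(\rt^N)$.

Now suppose that a controller samples only at instants of the form $(1-2^{-n})t_f$. Lemma~\ref{lem:two}, with $s=2^{-n}t_f$, gives
\[
(\rt-\tfrac12)s\le L(\varepsilon+s^2).
\]
Fixing a large $n$ bounds $\varepsilon$ away from zero. No control law on this partition can therefore guarantee arbitrary accuracy, however many samples it uses. This does not contradict \cite{PO26}, since the model violates $c_1<2$ and a simulation tests only particular uncontrolled inputs.

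Our second example has a single controlled input. Consider $y^{(k)}=u^c+r\,u^{uc}$ with $0<r<1$, state $(y,\dots,y^{(k-1)})$ and $x_0=x_{tg}=0$. Then $\rho\equiv r$, Assumption~\ref{as:lie} holds with bracket length $k$, and Assumption~\ref{as:int} follows from \eqref{eq:res}. Theorem~\ref{thm:main}(b) gives $E_N=O(r^{N/\kappa})$. We show that
\begin{equation}\label{eq:chain}
E_N\ge K^{-1}r^{N/\chi_k},\qquad \chi_k=1+\tfrac12+\dots+\tfrac1k .
\end{equation}

Suppose that $N$ intervals guarantee a small error $\varepsilon>0$. Apply the argument of Lemma~\ref{lem:two} to the component $y^{(k-j)}(t_f)$, with $s=s_{n-1}$. It gives $rs_{n-1}^j\le s_n^j+j!\,\varepsilon$ for $1\le j\le k$. With $\eta=k!\,\varepsilon/(1-r)$, we get
\[
s_n^j+\eta\ge r\,(s_{n-1}^j+\eta).
\]
Put $\sigma_j=\eta^{1/j}$ for $j\le k$, and $\sigma_{k+1}=t_f$. Iterating the inequality shows that at least $\log(\sigma_{j+1}^j/2\eta)/\log(1/r)$ of the intervals $[s_n,s_{n-1}]$ meet $(\sigma_j,\sigma_{j+1})$. Summing over $j$ overcounts by at most $k-1$. Hence $N\ge\chi_k\log(1/\varepsilon)/\log(1/r)-O(1)$, which is \eqref{eq:chain}.

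Thus the order $\rt^N$ can fail without full row rank, and the constant $\kappa$ in Theorem~\ref{thm:main} cannot be chosen independently of $k$.

\section{Conclusions}
We studied the terminal error that $N$ state samples can guarantee after a partial loss of control authority, for final times and targets in the interior of the solvable set. For analytic systems whose controlled input matrix has constant rank near the target, the error decays exponentially exactly when the authority ratio there is below one. When that matrix has full row rank and the ratio lies in $(0,1)$, the ratio is the optimal rate.

Several questions remain. We did not determine the exact exponent for deficient rank, or the exact order when the ratio equals one. Our constants are not computed explicitly. The controller for arbitrary rank is an existence result with memory, and the approach phase relies on a strategy certifying solvability. Computationally light versions of both, and an analysis of measurement noise, are natural next steps.

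\begin{thebibliography}{99}
\bibitem{BO23} J.-B. Bouvier and M. Ornik, ``Resilience of linear systems to partial loss of control authority,'' \emph{Automatica}, vol.~152, 2023.
\bibitem{Hajek} O. H\'ajek, ``Duality for differential games and optimal control,'' \emph{Math. Systems Theory}, vol.~8, 1974.
\bibitem{KS} N.~N. Krasovskii and A.~I. Subbotin, \emph{Game-Theoretical Control Problems}. Springer, 1988.
\bibitem{Jac} I.~P. Ja\v{c}iauskas, ``The question of information in some pursuit games'' (in Russian), \emph{Litovsk. Mat. Sb.}, vol.~8, 1968.
\bibitem{Mel} A.~A. Melikyan, ``On minimal observations in a game of encounter,'' \emph{J. Appl. Math. Mech.}, vol.~37, 1973.
\bibitem{ANP} S.~A. Aleem, C. Nowzari, and G.~J. Pappas, ``Self-triggered pursuit of a single evader with uncertain information,'' arXiv:1512.06184, 2015.
\bibitem{Maity} D. Maity, ``Optimal intermittent sensing for pursuit-evasion games,'' arXiv:2303.15598, 2023.
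\bibitem{Levant} A. Levant, ``Finite differences in homogeneous discontinuous control,'' \emph{IEEE Trans. Autom. Control}, vol.~52, no.~7, pp.~1208--1217, 2007.
\bibitem{Haim} H. Haimovich, R. Aldana-L\'opez, R. Seeber, and D. G\'omez-Guti\'errez, ``Implementing prescribed-time convergent control: sampling and robustness,'' arXiv:2211.08187, 2022.
\bibitem{PO26} R. Padmanabhan and M. Ornik, ``Finite-time reachability for constrained, partially uncontrolled nonlinear systems,'' arXiv:2604.08327, 2026.
\bibitem{PO25} R. Padmanabhan and M. Ornik, ``Ignore drift, embrace simplicity: Constrained nonlinear control through driftless approximation,'' arXiv:2509.06188, 2025.
\bibitem{LS} G. Lafferriere and H.~J. Sussmann, ``A differential geometric approach to motion planning,'' in \emph{Nonholonomic Motion Planning}. Kluwer, 1993.
\bibitem{FV} P.~K. Friz and N.~B. Victoir, \emph{Multidimensional Stochastic Processes as Rough Paths}. Cambridge University Press, 2010.
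\bibitem{OK} Yu.~S. Osipov and A.~V. Kryazhimskii, \emph{Inverse Problems for Ordinary Differential Equations: Dynamical Solutions}. Gordon and Breach, 1995.
\bibitem{JS} B. Jakubczyk and E.~D. Sontag, ``Controllability of nonlinear discrete-time systems: A Lie-algebraic approach,'' \emph{SIAM J. Control Optim.}, vol.~28, 1990.
\bibitem{AS} A.~A. Agrachev and Yu.~L. Sachkov, \emph{Control Theory from the Geometric Viewpoint}. Springer, 2004.
\end{thebibliography}

\end{document}
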